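\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{stat}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\E}{\mathscr{E}}

\begin{document}
\title{\textbf{Estimates of Transient Regimes in Discrete Systems by
Quasi--Controllability Measures of Higher Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozyakin and Pokrovskii bounded the overshoot of a stable switched linear
system by the reciprocal of a quasi--controllability measure, which vanishes
on reducible families of matrices. We extend this measure to a sequence of
measures. Computed from products of at most $N-1$ matrices of size $N$, the
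$m$-th measure is positive exactly when the family has at most $m$ irreducible
diagonal blocks. If it equals $\sigma>0$, the joint spectral radius is at most
one, and the matrices have norm at most $L\ge1$, then every product of $n$ of
them has norm at most $\sigma^{-1}\sum_{k<m}\binom nk(2L/\sigma)^k$. This holds
in every dimension and every operator norm. The case $m=1$ is the theorem of
Kozyakin and Pokrovskii, and for each $m$ there are families that attain the
bound within a factor $8^m$ for large $n$. The $N$-th measure is always at
least $1/9$. This improves the recent uniform product bound of Colbrook and
Stepaniants and gives a H\"older inequality for the joint spectral radius with
a constant independent of the dimension.
\end{abstract}

\section*{Introduction}
A stable system may move far from equilibrium before it settles, and one would
like to bound this excursion from a small amount of data. Consider the equation
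\begin{equation}\label{sys}
x(n+1)=A(n)x(n),\qquad A(n)\in\F,
\end{equation}
where the matrices are chosen arbitrarily from a family $\F$ of $N\times N$
matrices. Its \emph{overshooting measure} $\chi(\F)$ is the supremum of
$\|x(n)\|/\|x(0)\|$ over all nonzero solutions and all $n\ge0$. Kozyakin and
Pokrovskii \cite{KP} introduced the \emph{quasi--controllability measure}
$\sigma_p(\F)$, which depends only on products of at most $p$ matrices. For
$p\ge N-1$ it is positive exactly when $\F$ is quasi--controllable, or
irreducible, that is, has no nontrivial common invariant subspace. Their main
result \cite[Theorem~2.3]{KP} says that, for such a finite family,
\begin{equation}\label{old}
\chi(\F)<\infty\quad\Longrightarrow\quad\chi(\F)\le1/\sigma_p(\F).
\end{equation}
See \cite{KKP} for a version for families of trajectories. Kozyakin \cite{Koz}
later used the same measure to bound the eccentricity of Barabanov norms and
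the Lipschitz constant of the joint spectral radius $\rho(\F)$.

The bound (\ref{old}) loses its content near a reducible family. For
$a,\varepsilon\in(0,1]$ and $\varphi=\arctan\sqrt\varepsilon$, take the single
matrix
$$
A=\frac{a}{\sqrt{1+\varepsilon}}
\begin{pmatrix}1&1\\-\varepsilon&1\end{pmatrix},\qquad
A^n=a^n\begin{pmatrix}\cos n\varphi&\varepsilon^{-1/2}\sin n\varphi\\
-\varepsilon^{1/2}\sin n\varphi&\cos n\varphi\end{pmatrix}.
$$
In the Euclidean norm $\sigma_p\le p\varepsilon$, whereas
$\|A^n\|\le a^n(1+n)$ for all $\varepsilon$. If $a<1$, the overshoot stays
bounded as $\varepsilon\to0$. If $a=1$, a high peak does occur, but it takes a
long time to develop.

Two kinds of estimates are known in such situations. A fixed family with
$\rho(\F)\le1$ and $m$ irreducible diagonal blocks has solutions of size
$O(n^{m-1})$. This follows from Barabanov's theorem \cite{Bar}; see
\cite{GZ,PJ} for more on such growth. The argument needs exact invariant
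subspaces, so it does not cover nearby families. Epperlein and Wirth \cite{EW}
conjectured a uniform bound of order $n^{N-1}$, and Colbrook and Stepaniants
\cite[Theorem~2.1]{CS} recently proved it. In the Euclidean norm, if $N\ge2$,
$\rho(\F)=1$ and the matrices have norm at most $L$, then for $n\ge1$
\begin{equation}\label{cs}
\|x(n)\|\le N\left(\frac{2eN^2Ln}{N-1}\right)^{N-1}\|x(0)\|.
\end{equation}
This bound makes no use of controllability. A large system with one weak link
is thus served poorly by both (\ref{old}) and (\ref{cs}). Is there an a priori
estimate in which each weak link costs just one power of $n$?

We give such an estimate. In Section~\ref{S1} we define measures
$\sigma_p=\sigma_{p,1}\le\sigma_{p,2}\le\cdots$ from the same short products.
Theorem~\ref{main} shows that if $\rho(\F)\le1$, the matrices have norm at most
$L\ge1$, and $\sigma=\sigma_{p,m}(\F)>0$, then in any norm
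\begin{equation}\label{new}
\|x(n)\|\le\frac1\sigma\sum_{k=0}^{m-1}\binom nk
\left(\frac{2L}{\sigma}\right)^{k}\|x(0)\|.
\end{equation}
For $m=1$ this gives (\ref{old}) with the same constant. For $m=N\ge2$,
$n\ge N-1$ and the Euclidean norm it replaces the factor in (\ref{cs}) by
$3\,(6eLn/(N-1))^{N-1}$. For intermediate $m$ it gives a bound of order
$n^{m-1}$ that holds uniformly for the families with $\rho\le1$ near a given
family with $m$ blocks. The powers of $n$, $L$ and $1/\sigma$ in the leading
term cannot be lowered for any $m$. When $\rho(\F)<1$, each positive measure
also bounds $\chi(\F)$. When $\rho(\F)=1$, the bounds with $m\ge2$ grow with
$n$, so they can improve on (\ref{old}) only over a finite time interval. We
apply the method to desynchronized systems in Subsection~\ref{Sdes} and to
perturbations of $\rho(\F)$ in Section~\ref{S3}.

As in \cite{Koz,CS}, the proof compares the given norm with an invariant one.
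The idea that a large gap between the scales of the invariant norm can be
shortened is central to \cite{CS}. There it is carried out in specially chosen
coordinates, which bring in factors depending on $N$. We use no coordinates.
Instead we build a vector Lyapunov function, in the sense of Bellman
\cite{Bel}, from Peetre's $K$-functional \cite{BL} of the two norms.

\section{Quasi--controllability of higher order}\label{S1}
In this section we define the new measures, determine when they vanish, and
give the example that will show the main estimate to be sharp.

\subsection{Definition and basic properties}
Let $X$ be $\mathbb{R}^N$ or $\mathbb{C}^N$ with an arbitrary norm
$\|\cdot\|$. Matrices and linear functionals carry the induced norms. A
\emph{family} is a nonempty compact set of $N\times N$ matrices, and $H$ is the
Hausdorff distance between families. We write $\F^n$ for the set of products of
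exactly $n$ matrices from $\F$, with $\F^0=\{I\}$, and put
$$
\F_p=\bigcup_{k=0}^p\F^k,\qquad\|\F\|=\max_{A\in\F}\|A\|,\qquad
\rho(\F)=\lim_{n\to\infty}\|\F^n\|^{1/n}.
$$
Following \cite{EW}, the \emph{reducibility index} of $\F$ is the largest $q$
for which there is a chain
$\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_q=X$ of common invariant
subspaces. It is the number of irreducible diagonal blocks in a block
triangular form of $\F$.

The measure $\sigma_p(\F)$ of \cite{KP} is the largest $t$ such that, for every
unit vector $x$, the absolutely convex hull of $\{Px:P\in\F_p\}$ contains the
ball of radius $t$ about the origin. By the separation theorem,
\begin{equation}\label{dual}
\sigma_p(\F)=\min_{\|x\|=\|f\|=1}\ \max_{P\in\F_p}|f(Px)|.
\end{equation}
A vector $x$ and a functional $f$ form a \emph{dual pair} if
$\|x\|=\|f\|=f(x)=1$. Every unit vector and every unit functional belongs to
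such a pair. In the Euclidean norm the dual pairs are
$(x,\langle\cdot,x\rangle)$ with $\|x\|=1$.

\begin{definition}
For $p\ge0$ and $m\ge1$, the quasi--controllability measure of order $m$ is
\begin{equation}\label{def}
\sigma_{p,m}(\F)=\min\ \max_{0\le i<j\le m}\ \max_{P\in\F_p}
|f_j(Px_i)|^{1/(j-i)},
\end{equation}
where the minimum is over all sequences of dual pairs
$(x_0,f_0),\dots,(x_m,f_m)$.
\end{definition}

The minimum exists by compactness. The measure is small when $m+1$ states can
be ordered so that short products carry little from the earlier states to the
later ones. It is nondecreasing in $p$ and in $m$. By (\ref{dual}), applied to
the term with $i=0$ and $j=m$,
\begin{equation}\label{first}
\sigma_{p,1}(\F)=\sigma_p(\F),\qquad\sigma_{p,m}(\F)^m\ge\sigma_p(\F).
\end{equation}

\begin{theorem}\label{index}
Let $p\ge N-1$. Then $\sigma_{p,m}(\F)>0$ if and only if the reducibility index
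of $\F$ is at most $m$.
\end{theorem}

\begin{proof}
Suppose that there are invariant subspaces
$V_0\subsetneq\dots\subsetneq V_{m+1}$. For $0\le j\le m$ choose a functional
$f_j$ of norm one on $V_{j+1}$ that vanishes on $V_j$, and a unit vector
$x_j\in V_{j+1}$ with $f_j(x_j)=1$. Extend $f_j$ to $X$ without changing its
norm. If $i<j$ and $P\in\F_p$, then $Px_i\in V_j$, so $f_j(Px_i)=0$. Hence
$\sigma_{p,m}(\F)=0$.

Conversely, let the minimum in (\ref{def}) be zero, and take pairs that attain
it. For $x\ne0$ the subspaces $\operatorname{span}\{Px:P\in\F_k\}$ grow
strictly with $k$ until they become invariant, so they are invariant for
$k\ge N-1$. Therefore the subspaces
$$
V_j=\operatorname{span}\{Px_i:P\in\F_p,\ i<j\},\qquad0\le j\le m+1,
$$
are invariant. For $j\le m$ the functional $f_j$ vanishes on $V_j$ but not at
$x_j\in V_{j+1}$. Thus the index is at least $m+1$.
\end{proof}

The measure of order $N$ has a lower bound that depends on neither the family
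nor the dimension.

\begin{theorem}\label{ninth}
For every family and every $p\ge0$ we have $\sigma_{p,N}(\F)\ge1/9$. In the
Euclidean norm, $\sigma_{p,N}(\F)\ge1/3$.
\end{theorem}

\begin{proof}
Take pairs that attain the minimum in (\ref{def}), and put $g_{ji}=f_j(x_i)$
for $0\le i,j\le N$. The matrix $(g_{ji})$ has unit diagonal. It is singular,
because $x_0,\dots,x_N$ are linearly dependent.

Suppose that $\sigma_{p,N}(\F)<1/9$. Since $I\in\F_p$, we have
$|g_{ji}|\le9^{-(j-i)}$ for $i<j$, while $|g_{ji}|\le1$ for $i>j$. The similar
matrix $(3^{j-i}g_{ji})$ has unit diagonal and entries of modulus at most
$3^{-|j-i|}$. In each row the moduli of the off-diagonal entries sum to less
than $2\sum_{k\ge1}3^{-k}=1$. So this matrix is nonsingular, a contradiction.

In the Euclidean norm $|g_{ji}|=|g_{ij}|$. Then $\sigma_{p,N}(\F)<1/3$ already
gives $|g_{ji}|\le3^{-|j-i|}$ and the same contradiction.
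\end{proof}

\begin{theorem}\label{cont}
The function $\F\mapsto\sigma_{p,m}(\F)$ is continuous in the Hausdorff metric.
\end{theorem}

The short proof is given in the Appendix.

\subsection{An example}
Fix $m\ge1$, $\delta\in(0,1)$ and $L\ge2$. Give $\mathbb{R}^{2m}$ the maximum
norm and group its coordinates into blocks $(a_k,b_k)$, $1\le k\le m$. Let $T$
be the matrix of the map
$$
a_k'=a_k+(L-1)b_{k-1},\qquad b_k'=a_k+(1-\delta)b_k,
$$
where $b_0=0$. Let $\E$ be the finite set of block diagonal matrices that have
in each row exactly one nonzero entry, equal to $\pm1$. Put
$\G=\{T\}\cup\delta\E$.

\begin{stat}\label{example}
We have $\|\G\|\le L$, $\rho(\G)=1$ and $\sigma_{p,m}(\G)\ge\delta/(1+\delta)$
for all $p\ge1$. Moreover,
\begin{equation}\label{lower}
\|T^n\|\ge(1-o(1))\binom{n}{m-1}\frac{(L-1)^{m-1}}{\delta^m},
\qquad n\to\infty.
\end{equation}
\end{stat}

\begin{proof}
The bound on $\|\G\|$ follows from the row sums. The family is block
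triangular, and its diagonal blocks do not increase the norm
$\max\{|a|,\delta|b|\}$. The joint spectral radius of a block triangular family
is the largest of those of its diagonal blocks \cite{BW}, so $\rho(\G)\le1$.
Equality holds because $T$ has the eigenvalue $1$.

Apply the powers of $T$ to the vector with $a_1=1$ and all other coordinates
zero. The last coordinate has the generating function
$$
\sum_{n\ge0}b_m(n)z^n=\frac{(L-1)^{m-1}z^{2m-1}}{(1-z)^m(1-(1-\delta)z)^m},
$$
and the pole at $z=1$ gives (\ref{lower}).

Let the pairs $(x_j,f_j)$ attain $\sigma=\sigma_{p,m}(\G)$. The $\ell_1$-norms
of the blocks of $f_j$ form a probability distribution $\mu_j$ on
$\{1,\dots,m\}$. Denote its support by $S_j$. Since $f_i(x_i)=1$, every block
of $x_i$ with index in $S_i$ has norm one. Choosing the positions and signs of
the entries of $E\in\E$ suitably, we get $f_j(Ex_i)\ge\mu_j(S_i)$. Hence
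$\delta\mu_j(S_i)\le\sigma^{j-i}$ for $i<j$. Among the $m+1$ nonempty sets
$S_0,\dots,S_m$, some $S_j$ lies in the union of its predecessors. For this
$j$,
$$
\delta\le\sum_{i<j}\delta\mu_j(S_i)\le\sum_{k\ge1}\sigma^k,
$$
and so $\sigma\ge\delta/(1+\delta)$.
\end{proof}

\section{Higher order measures and the peak effect}
We now state the main theorem, discuss its consequences and its sharpness, and
then prove it.

\subsection{A priori estimates of transients}
As in \cite{KP}, the equation (\ref{sys}) is called \emph{Lyapunov absolutely
stable} if $\chi(\F)=\sup_n\|\F^n\|$ is finite. In that case $\rho(\F)\le1$,
and one may take $r=1$ below. We put $\binom nk=0$ for $k>n$.

\begin{theorem}\label{main}
Let $0<r\le1$, $\rho(\F)\le r$ and $L\ge\max\{r,\|\F\|\}$. Suppose that
$\sigma=\sigma_{p,m}(\F)>0$ for some $p\ge0$ and $m\ge1$. Then for all $n\ge0$
\begin{align}
\|\F^n\|&\le\frac1\sigma\sum_{k=0}^{m-1}\binom nk r^{n-k}
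\left(\frac{2L}{\sigma}\right)^k,\label{main1}\\
\|\F^n\|&\le\frac2\sigma\sum_{k=0}^{m-1}\binom nk r^{n-k}
\left(\frac{6(L-r)}{\sigma}\right)^k.\label{main2}
\end{align}
\end{theorem}

By (\ref{first}), the case $m=r=1$ of (\ref{main1}) contains (\ref{old}). The
form (\ref{main2}) is meant for $L$ close to $r$. If there is a margin of
stability, both forms give bounds that are uniform in time.

\begin{cor}
If $r<1$ in Theorem~\ref{main}, then
$$
\chi(\F)\le\frac1\sigma\max\left\{1,\frac{2L}{\sigma(1-r)}\right\}^{m-1},\qquad
\chi(\F)\le\frac2\sigma\max\left\{1,\frac{6(L-r)}{\sigma(1-r)}\right\}^{m-1}.
$$
\end{cor}

\begin{proof}
For $\gamma\ge0$ and $k<m$ we have
$\gamma^k\le(1-r)^k\max\{1,\gamma/(1-r)\}^{m-1}$. It remains to use
$\sum_k\binom nk r^{n-k}(1-r)^k=1$.
\end{proof}

The case $m=N$ needs no controllability assumption.

\begin{cor}\label{univ}
Let $c=9$, or $c=3$ if the norm is Euclidean. If $\rho(\F)\le1$ and
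$L\ge\max\{1,\|\F\|\}$, then
$$
\|\F^n\|\le c\sum_{k=0}^{N-1}\binom nk(2cL)^k,\qquad
\|\F^n\|\le2c\sum_{k=0}^{N-1}\binom nk\bigl(6c(L-1)\bigr)^k.
$$
\end{cor}

\begin{proof}
Combine Theorems~\ref{ninth} and~\ref{main}.
\end{proof}

Since $\sum_{k\le d}\binom nk\le(en/d)^d$ for $n\ge d\ge1$, the first
inequality gives the improvement of (\ref{cs}) stated in the Introduction. The
second has the right form for all $n$, $N$ and $L$ at once. Indeed, let $S$ be
the $N\times N$ matrix with ones just above the diagonal and zeros elsewhere.
In the maximum norm, $J=I+(L-1)S$ has norm at most $L$ and spectral radius one,
and
$$
\|J^n\|=\sum_{k=0}^{N-1}\binom nk(L-1)^k.
$$
So, for general norms, the worst case is determined up to the absolute
constants $2c$ and $6c$.

Theorem~\ref{main} is also sharp for each $m$. For the family $\G$ of
Proposition~\ref{example}, with $r=1$ and $p\ge1$, the ratio of the right side
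of (\ref{main1}) to the left side has upper limit at most
$$
(1+\delta)^m\left(\frac{2L}{L-1}\right)^{m-1}<8^m
$$
as $n\to\infty$. Comparing (\ref{lower}) with (\ref{main1}) also gives
$\sigma_{p,m}(\G)\le4\delta$. Since $\delta$ and $L$ are free, none of the
three exponents in $n^{m-1}L^{m-1}\sigma^{-m}$ can be improved.

This remains true for stable quasi--controllable families. Take $\theta\G$ with
$0<\theta<1$ and adjoin all matrix units multiplied by $\varepsilon>0$. The new
family is quasi--controllable, and its joint spectral radius is less than one
for small $\varepsilon$. As $\theta\to1$ and $\varepsilon\to0$ it tends to
$\G\cup\{0\}$. By Theorem~\ref{cont}, for each fixed $n$ both sides of
(\ref{main1}) tend to their values for $\G$.

\subsection{Proof of Theorem \ref{main}}
We need two lemmas. Let $v$ be a second norm on $X$, with dual norm
$v^*(f)=\max\{|f(x)|:v(x)\le1\}$. For $t>0$ consider the $K$-functional
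$$
K_t(x)=\min\{v(y)+t\|z\|:x=y+z\}.
$$
It is a norm in $x$, it is nondecreasing and concave in $t$, and
$K_t(x)\le\min\{v(x),t\|x\|\}$. For $s>0$ put
$$
\tau(s)=\min\{v(x):(x,f)\text{ is a dual pair with }v^*(f)\le1/s\},
$$
and put $\tau(s)=\infty$ if there is no such pair. Dual pairs always refer to
the norm $\|\cdot\|$. Each of them satisfies $1=f(x)\le v^*(f)v(x)$, so
$\tau(s)\ge s$.

\begin{lemma}\label{K}
Let $s>0$ and $\tau=\tau(s)$. If $\tau=\infty$, then $K_t=v$ for all $t\ge s$.
If $\tau<\infty$, then for all $\lambda\ge1$ and $x\in X$
\begin{align}
K_{\lambda s}(x)&\le K_s(x)+2\lambda\,\frac s\tau\,K_\tau(x),\label{K1}\\
K_{2\lambda s}(x)&\le K_{2s}(x)+6(\lambda-1)\,\frac s\tau\,K_\tau(x).\label{K2}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi\in X$, and write $\xi=y+z$ with $K_s(\xi)=v(y)+s\|z\|$. By the
Hahn--Banach theorem there is a functional $g$ with $g(\xi)=K_s(\xi)$ and
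$|g|\le K_s$ on $X$. Then $v^*(g)\le1$ and $\|g\|\le s$. The equality
$g(y)+g(z)=v(y)+s\|z\|$ therefore forces $g(z)=s\|z\|$. If $z\ne0$, it follows
that $(z/\|z\|,g/s)$ is a dual pair with $v^*(g/s)\le1/s$.

If $\tau=\infty$, we conclude that $z=0$ for every $\xi$. Hence $K_s=v$, and
$K_t=v$ for $t\ge s$ by monotonicity.

Let $\tau<\infty$. By the definition of $\tau$, and since
$v(y)\le K_s(\xi)\le v(\xi)$,
$$
\tau\|z\|\le v(z)\le v(\xi)+v(y)\le2v(\xi).
$$
Consequently, for every $\xi\in X$,
\begin{equation}\label{K3}
K_{\lambda s}(\xi)\le v(y)+\lambda s\|z\|
\le K_s(\xi)+2(\lambda-1)\frac s\tau\,v(\xi).
\end{equation}
Now write $x=\xi+\eta$ with $K_\tau(x)=v(\xi)+\tau\|\eta\|$. We have
$K_{\lambda s}(x)\le K_{\lambda s}(\xi)+\lambda s\|\eta\|$ and
$K_s(\xi)\le K_s(x)+s\|\eta\|$. Together with (\ref{K3}) this gives
\begin{align*}
K_{\lambda s}(x)-K_s(x)
&\le\frac s\tau\bigl(2(\lambda-1)v(\xi)+(\lambda+1)\tau\|\eta\|\bigr)\\
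&\le\max\{2\lambda-2,\lambda+1\}\,\frac s\tau\,K_\tau(x),
\end{align*}
which implies (\ref{K1}). For $\lambda=2$ the maximum equals $3$. By concavity,
$$
K_{2\lambda s}(x)-K_{2s}(x)\le2(\lambda-1)\bigl(K_{2s}(x)-K_s(x)\bigr)
$$
for every $\lambda\ge1$, and (\ref{K2}) follows.
\end{proof}

\begin{definition}
Dual pairs $(x_0,f_0),\dots,(x_m,f_m)$ form an $(m,\delta)$-cascade for the
norm $v$ if $v(x_i)\,v^*(f_j)\le\delta^{j-i}$ whenever $i<j$.
\end{definition}

If there is no cascade, Lemma~\ref{K} yields a vector Lyapunov function with
$m$ components.

\begin{lemma}\label{vector}
Let $0<r\le L$, and suppose that $v(Ax)\le rv(x)$ and $\|Ax\|\le L\|x\|$ for
all $A\in\F$ and $x\in X$. Let $0<\delta\le1$, and suppose that $v$ has no
$(m,\delta)$-cascade. Let $(\kappa,\gamma)$ be either $(1,2L/\delta)$ or
$(2,6(L-r)/\delta)$. Then there are seminorms $u_1,\dots,u_m$ such that, with
$u_{m+1}=0$,
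\begin{gather}
u_1(x)\ge\delta\|x\|,\qquad u_j(x)\le\kappa\|x\|,\label{u1}\\
u_j(Ax)\le r\,u_j(x)+\gamma\,u_{j+1}(x)\label{u2}
\end{gather}
for all $x\in X$, $A\in\F$ and $1\le j\le m$. Moreover,
\begin{equation}\label{u3}
\|\F^n\|\le\frac\kappa\delta\sum_{k=0}^{m-1}\binom nk r^{n-k}\gamma^k,
\qquad n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_0=\min_{\|x\|=1}v(x)$, and choose a dual pair $(x_0,f_0)$ with
$v(x_0)=\tau_0$. As long as $\tau_{j-1}$ is finite, put
$$
s_j=\tau_{j-1}/\delta,\qquad\tau_j=\tau(s_j).
$$
If $\tau_j<\infty$, choose a dual pair $(x_j,f_j)$ with $v(x_j)=\tau_j$ and
$v^*(f_j)\le1/s_j$. Since $\tau_j\ge s_j$, we have $s_{j+1}\ge s_j/\delta$.
Hence the chosen pairs satisfy
$$
v(x_i)\,v^*(f_j)\le\frac{\tau_i}{s_j}=\frac{\delta s_{i+1}}{s_j}
\le\delta^{j-i},\qquad i<j.
$$
There is no $(m,\delta)$-cascade, so the process stops with $\tau_q=\infty$ for
some $1\le q\le m$. Define
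$$
u_j(x)=\frac{K_{\kappa s_j}(x)}{s_j}\quad(1\le j\le q),
\qquad u_j=0\quad(j>q).
$$

The upper bound in (\ref{u1}) follows from $K_t(x)\le t\|x\|$. Since
$\kappa s_1\ge\tau_0$ and $v(y)\ge\tau_0\|y\|$ for all $y$, we have
$K_{\kappa s_1}(x)\ge\tau_0\|x\|$. This is the lower bound in (\ref{u1}).

By Lemma~\ref{K}, $u_q=v/s_q$, so (\ref{u2}) holds for $j\ge q$. Let $j<q$ and
$\lambda=L/r$. Applying $A$ to a decomposition $x=y+z$ shows that
$K_t(Ax)\le rK_{\lambda t}(x)$ for every $t>0$. Use (\ref{K1}) if $\kappa=1$
and (\ref{K2}) if $\kappa=2$, with $s=s_j$. In both cases
$$
u_j(Ax)\le\frac{r}{s_j}K_{\lambda\kappa s_j}(x)
\le r\,u_j(x)+\gamma\delta\,\frac{K_{\tau_j}(x)}{\tau_j}.
$$
As $\tau_j=\delta s_{j+1}\le\kappa s_{j+1}$, the last term is at most
$\gamma u_{j+1}(x)$. This proves (\ref{u2}).

For the column $u=(u_1,\dots,u_m)^T$, the inequalities (\ref{u2}) say that
$u(Ax)\le(rI+\gamma S)u(x)$ componentwise, where $S$ is the upper shift matrix
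of size $m$. The matrix $rI+\gamma S$ is nonnegative, so
$u(Px)\le(rI+\gamma S)^nu(x)$ for $P\in\F^n$. The first component of this
inequality and (\ref{u1}) give (\ref{u3}).
\end{proof}

We can now prove Theorem~\ref{main}. Suppose first that $\rho(\F)<r$, and take
the Rota--Strang norm \cite{RS}
\begin{equation}\label{rs}
v(x)=\sup_{n\ge0}\ \max_{P\in\F^n}r^{-n}\|Px\|.
\end{equation}
It satisfies $v(Ax)\le rv(x)$ for $A\in\F$. Since $r\le1$, also
$v(Px)\le v(x)$ for $P\in\F_p$. If $x_0$ minimizes $v$ on the unit sphere, then
$v(x_0)\|Px_0\|\le v(Px_0)\le v(x_0)$. Taking all the vectors in (\ref{def})
equal to $x_0$ shows that $\sigma\le1$.

Let $0<\delta<\sigma$. An $(m,\delta)$-cascade for $v$ would satisfy
$$
|f_j(Px_i)|\le v^*(f_j)\,v(x_i)\le\delta^{j-i},\qquad i<j,\quad P\in\F_p,
$$
and so would give $\sigma\le\delta$. Hence there is none, and
Lemma~\ref{vector} applies. Letting $\delta\uparrow\sigma$ in (\ref{u3}), we
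obtain (\ref{main1}) and (\ref{main2}).

If $\rho(\F)=r$, apply what has been proved to $\theta\F$, with $\theta<1$ and
the same $r$ and $L$. Then let $\theta\uparrow1$ and use Theorem~\ref{cont}.
\qed

\subsection{Desynchronized systems with weak links}\label{Sdes}
Let $A=(a_{lk})$ be a real $N\times N$ matrix, and let $A_l$ be the identity
matrix with its $l$-th row replaced by that of $A$. For
$\F=\{A_1,\dots,A_N\}$, the equation (\ref{sys}) describes a
\emph{desynchronized system}, in which one coordinate is updated at each step.
In this subsection $\|x\|=|x^1|+\dots+|x^N|$, and
$$
\alpha=\frac1{2N}\min_{\|x\|=1}\|(A-I)x\|.
$$
For a stable system with $\alpha>0$ and an irreducible matrix $A$,
\cite[Theorem~2.9]{KP} gives $\chi(\F)\le1/(\alpha\beta^{N-1})$, where $2\beta$
is the least modulus of a nonzero off-diagonal entry. This bound deteriorates
when some entries are small. The next theorem allows small entries to be
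ignored, and it recovers the bound of \cite{KP} when $m=1$.

\begin{theorem}
Let the desynchronized system be Lyapunov absolutely stable, and let
$\alpha>0$ and $0<\beta\le1$. Suppose that the indices are divided into $m$
groups of at most $\nu$ elements each, and that each group is strongly
connected by the edges $k\to l$ within it for which $|a_{lk}|\ge2\beta$. Then
{\rm(\ref{main1})} and {\rm(\ref{main2})} hold with $r=1$,
$L=\max\{1,\|\F\|\}$ and $\alpha\beta^{\nu-1}$ in place of $\sigma$.
\end{theorem}

\begin{proof}
By stability, (\ref{rs}) with $r=1$ defines a norm $v$ that no $A_l$ increases.
Put $B=A-I$ and $w_l=v(e_l)$, where $e_l$ are the basis vectors. Since
$(A_l-I)y=(By)^le_l$, we have
\begin{equation}\label{des}
w_l\,|(By)^l|\le2v(y),\qquad y\in\mathbb{R}^N.
\end{equation}
Take $y=e_k$ in (\ref{des}). If $w_k$ is the least of the weights, we get
$\|Be_k\|\le2N$, so $\alpha\le1$. Along an edge $k\to l$ we get
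$w_l\le w_k/\beta$. Thus $w_l\le\beta^{1-\nu}w_k$ whenever $k$ and $l$ lie in
the same group.

We claim that for every dual pair $(x,f)$ there is an index $l$ with
\begin{equation}\label{claim}
1/v^*(f)\le w_l\le v(x)/\alpha.
\end{equation}
Let $Z=\{k:w_k<1/v^*(f)\}$. For $k\in Z$ we have $|f(e_k)|<1$, and so $x^k=0$,
because $f(x)=\|x\|$. The span of $x$ and the vectors $e_k$, $k\in Z$,
therefore has dimension $|Z|+1$. It contains a unit vector
$y=tx+\sum_{k\in Z}t_ke_k$ with $(By)^k=0$ for all $k\in Z$. Here
$|t|+\sum_k|t_k|=1$, and $w_k<1/v^*(f)\le v(x)$ for $k\in Z$, so
$v(y)\le v(x)$. By (\ref{des}),
$$
2N\alpha\le\|By\|\le\sum_{l\notin Z}\frac{2v(x)}{w_l}.
$$
Hence $w_l\le v(x)/\alpha$ for some $l\notin Z$, which proves the claim.

Given $m+1$ dual pairs, choose an index satisfying (\ref{claim}) for each. Two
of the pairs, with numbers $i<j$, receive indices $k$ and $l$ from the same
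group. Then
$$
v(x_i)\,v^*(f_j)\ge\alpha w_k/w_l\ge\alpha\beta^{\nu-1}.
$$
So $v$ has no $(m,\delta)$-cascade with $\delta<\alpha\beta^{\nu-1}\le1$. Apply
Lemma~\ref{vector} and let $\delta\uparrow\alpha\beta^{\nu-1}$.
\end{proof}

\section{Robustness of the growth rate}\label{S3}
The seminorms of Lemma~\ref{vector} also control how much the joint spectral
radius can increase under a perturbation.

\begin{theorem}\label{robust}
Let $\rho(\F)\le1$, $\|\F\|\le L$ and $\sigma=\sigma_{p,m}(\F)>0$. Suppose that
each matrix of a family $\G$ lies within distance $\varepsilon$ of $\F$, where
$0<\varepsilon\le2L$. Then
$$
\rho(\G)\le\rho(\F)+\frac2\sigma\,(2L)^{1-1/m}\varepsilon^{1/m}.
$$
\end{theorem}

\begin{proof}
Suppose first that $\rho(\F)<1$. Take $r\in(\rho(\F),1)$ and
$\delta\in(0,\sigma)$, and put $L'=\max\{L,r\}$. As in the proof of
Theorem~\ref{main}, there are seminorms satisfying (\ref{u1}) and (\ref{u2})
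with $\kappa=1$ and $\gamma=2L'/\delta$. Let
$$
h=(2L'/\varepsilon)^{1/m}\ge1,\qquad w(x)=\max_{1\le j\le m}h^{j-1}u_j(x).
$$
Then $\delta\|x\|\le w(x)\le h^{m-1}\|x\|$, so $w$ is a norm, and
$w(Ax)\le(r+\gamma/h)w(x)$ for $A\in\F$. For $B\in\G$ choose $A\in\F$ with
$\|B-A\|\le\varepsilon$. We get
$$
w(Bx)\le\left(r+\frac\gamma h+\frac{\varepsilon h^{m-1}}{\delta}\right)w(x)
=\left(r+\frac2\delta(2L')^{1-1/m}\varepsilon^{1/m}\right)w(x).
$$
The factor in parentheses bounds $\rho(\G)$. Let $r\downarrow\rho(\F)$ and
$\delta\uparrow\sigma$; then $L'\to L$, since $\rho(\F)\le L$. If $\rho(\F)=1$,
apply the result to $\theta\F$ and $\theta\G$, let $\theta\uparrow1$ and use
Theorem~\ref{cont}.
\end{proof}

\begin{cor}
Let $c=9$, or $c=3$ if the norm is Euclidean. If $L>0$ and
$\|\F\|,\|\G\|\le L$, then
$$
|\rho(\F)-\rho(\G)|\le2c\,(2L)^{1-1/N}H(\F,\G)^{1/N}.
$$
\end{cor}

\begin{proof}
By homogeneity we may take $L=1$. Then both radii are at most one and
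$H(\F,\G)\le2$. If $\F\ne\G$, apply Theorem~\ref{robust} with $m=N$ in both
directions, and use Theorem~\ref{ninth}.
\end{proof}

For single matrices in the Euclidean norm, Elsner \cite{Els} proved this
inequality with $1$ in place of $2c$. For families in that norm,
\cite[Theorem~2.3]{CS} gives the bound $N(2N+1)L^{1-1/N}H(\F,\G)^{1/N}$. The
corollary replaces $N(2N+1)$ by a number less than $12$.

Near a given family, the dimension can be replaced by the reducibility index in
the exponents as well.

\begin{cor}
Let a family $\F_*$ have reducibility index $m$. There are a constant $C$ and a
Hausdorff neighbourhood of $\F_*$ in which any two families satisfy
$$
|\rho(\F)-\rho(\G)|\le C\,H(\F,\G)^{1/m},
$$
and every family with $\rho(\F)\le1$ satisfies $\|\F^n\|\le Cn^{m-1}$ for all
$n\ge1$.
\end{cor}

\begin{proof}
Fix $L>\max\{1,\|\F_*\|\}$. By Theorems~\ref{index} and~\ref{cont}, there is a
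neighbourhood in which $\|\F\|\le L$ and both $\sigma_{N-1,m}(\F/L)$ and
$\sigma_{N-1,m}(\F)$ are bounded away from zero. Apply Theorem~\ref{robust} to
$\F/L$ and $\G/L$ in both directions, and apply Theorem~\ref{main} to $\F$.
\end{proof}

For $m=1$ the first assertion is Wirth's theorem \cite{Wir}, made explicit in
\cite{Koz}. For general $m$, the one-sided estimate at the fixed family $\F_*$
follows from \cite[Proposition~13]{EW}.

\section*{Appendix. Proof of Theorem \ref{cont}}
Let $\|\F\|,\|\G\|\le L$ with $L\ge1$, and put $\eta=pL^{p-1}H(\F,\G)$.
Replacing the factors of a product one at a time shows that
$H(\F_p,\G_p)\le\eta$. Hence, for unit $x$ and $f$, the maxima of $|f(Px)|$
over $\F_p$ and over $\G_p$ differ by at most $\eta$. Since
$|a^{1/k}-b^{1/k}|\le|a-b|^{1/k}$ for $a,b\ge0$ and $k\ge1$, the definition
(\ref{def}) gives
$$
|\sigma_{p,m}(\F)-\sigma_{p,m}(\G)|\le\max\{\eta,\eta^{1/m}\}.
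$$
This proves the theorem. \qed

\end{document}
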